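# Masked Pre-training Forgets and Self-Distillation Recovers in High-Dimensional Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuing masked auto-encoding on a small dataset can damage a pre-trained model, and distilling the damaged model into a restarted copy can repair it (Lee et al., 2023). We prove both effects for models that are linear in their weights. We assume that inputs are long, nearly orthogonal sequences of binary tokens, and that no nonconstant feature is almost unaffected by masking.

For an overparameterized model with token interactions of bounded order, the masked training loss has a unique minimizer, which is asymptotically **constant on new inputs**. Non-polynomial dot-product kernels also collapse on new masked inputs, at every polynomial training time much larger than the sample size. Yet one round of distillation on the unmasked training inputs, without the reconstruction loss, turns the collapsed interaction model into a consistent student, provided the target is close enough to the initial weights.

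For uniform tokens, zero initialization and sample sizes between consecutive integer powers of the sequence length, we determine the whole learning curve of this model: the student improves as its teacher forgets. At 75% masking, there is a downstream task on which every teacher checkpoint has limiting accuracy below 52% under heads of bounded Lipschitz constant, while the student exceeds 99.99%.

## 1 Introduction

Pre-trained models are often adapted to a task by continuing self-supervised training on its unlabeled inputs (Gururangan et al., 2020). Lee et al. (2023) found that this can hurt Vision Transformers. Their remedy restarts from the pre-trained weights and matches the further pre-trained model's representations on the same inputs, now unmasked. In their image ablation, longer pre-training, matching predictions on masked inputs and matching weights all fail to give this improvement. Removing the student's reconstruction loss changes little.

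These findings raise two questions. Why does masked training overfit, when ordinary high-dimensional regression often overfits harmlessly? And how can copying an overfitted model repair it? The theory of Lee et al. takes the teacher as given and shows that certain upper bounds decrease under distillation. It does not model masks or compare actual risks.

We answer both questions in their class of models, $f(x)=W\varphi(x)$, with masks included. The masked copies of a training input share one target, so a model that fits them must be nearly constant across them. Memorizing one value per input is cheap. It is far more expensive to make a useful feature insensitive to masking on the training inputs while it remains sensitive elsewhere. Insensitivity therefore spreads to new inputs, and the useful feature disappears. The memorized values survive, and they are exactly what the student queries.

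We make three contributions.

- **Forgetting.** We give a dimension-free inequality showing that insensitivity to masking generalizes. Under two assumptions that allow dependent tokens, it implies collapse for interaction models and dot-product kernels (Theorems 1 and 2).
- **Recovery.** When clean features are averages of masked features, we bound the student's test error by the teacher's *training* loss plus ordinary estimation terms (Theorem 3).
- **Separation.** For interaction models on uniform tokens, we compute the limiting teacher and student at every training time. The student can solve a task that no checkpoint solves with a head of bounded Lipschitz constant (Theorem 4 and Corollary 1).

## 2 Related Work

**Self-Distillation.** Mobahi et al. (2020) describe self-distillation as spectral shrinkage. Pareek et al. (2024), Dang et al. (2026) and Lecoiu et al. (2026) quantify and optimize its gains in linear regression. Our gain has a different source: the teacher is trained on masked inputs and queried on clean ones. It persists without noise or ridge regularization.

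**Masked Pre-training.** Zhang et al. (2022) show that masked auto-encoding implicitly aligns different views, building on the augmentation graphs of HaoChen et al. (2021). Our constant $\kappa$ is a spectral gap of this kind. Wortsman Zurich et al. (2026) analyze masked regression with random matrix theory, and Medina Moreira et al. (2026) study the benefit of resampling masks. In diffusion models, George et al. (2025) relate memorization to the number of noisy copies, and Bonnaire et al. (2025) find a memorization time proportional to the sample size. To our knowledge, these works prove neither collapse at arbitrary polynomial sample sizes nor recovery by distillation.

**Regularization and Overfitting.** The decomposition of an augmented loss into a clean loss and a variance penalty is standard (Wager et al., 2013; Dao et al., 2019). So is the description of high-dimensional kernel regression as a low-degree polynomial plus spikes (Ghorbani et al., 2021; Bartlett et al., 2021), whose dynamics Ghosh et al. (2022) describe. We use both ideas. Without masks, the polynomial survives the growth of the spikes. We show that with masks it does not.

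## 3 Method

### 3.1 Preliminaries

**Problem Statement.** We observe $n$ independent copies $(x_i,y_i)$ of an input $x\in\{\pm1\}^K$ and a self-supervised target $y\in\mathbb R$. Vector targets are treated coordinate by coordinate.

Fix a masking ratio $\gamma\in(0,1)$, and put $\rho=1-\gamma$ and $r=\lfloor\rho K\rfloor$. As in He et al. (2022), the visible set $z$ is an independent uniform $r$-subset of $[K]$. The masked input $\hat x$ equals $x$ on $z$ and zero elsewhere.

Given a feature map with $\|\varphi(\hat x)\|\le1$, define
$$f_w(\hat x)=\langle w,\varphi(\hat x)\rangle,\qquad \varphi(x)=\mathbb E_z\varphi(\hat x),\qquad f_w(x)=\langle w,\varphi(x)\rangle .$$

**Further Pre-training.** The teacher follows the gradient flow $\dot w_t=-\frac12\nabla L(w_t)$ from $w_0=w_{\rm init}$, where
$$L(w)=\frac1n\sum_{i=1}^n\mathbb E_z\big(f_w(\hat x_i)-y_i\big)^2 .$$
The loss for one token that is scored only when hidden has this form, with $y$ that token and $x$ the remaining ones. So does reconstruction of the whole input through a fixed decoder with orthonormal columns, with $y$ a coordinate of the optimal code.

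**Feature Maps.** We study two families.

*Interaction features* of order $m\ge1$ are indexed by the sets $S\subseteq[K]$ with $|S|\le m$. Let $\chi_S(x)=\prod_{k\in S}x_k$. Fix $c_0,\dots,c_m>0$ with $\sum_jc_j\rho^{-j}<1$, and set
$$\varphi_S(\hat x)=\sqrt{\omega_{|S|}}\,\frac{\chi_S(\hat x)}{p_{|S|}},\qquad \omega_j=\frac{c_j}{\binom Kj},\qquad p_j=\frac{\binom rj}{\binom Kj}=\rho^j+O(1/K).$$
Each order is averaged over the tuples that are visible. Hence $\varphi_S(x)=\sqrt{\omega_{|S|}}\chi_S(x)$ is the ordinary forward pass with all tokens visible. The model has $\Theta(K^m)$ weights.

*Dot-product features* satisfy $\langle\varphi(\hat x),\varphi(\hat x')\rangle=k(\langle\hat x,\hat x'\rangle/r)$ for a fixed $k(u)=\sum_jc_ju^j$. Here $c_j\ge0$, $k(1)=1$, and infinitely many $c_j$ are positive. This family includes the normalized tangent kernels of fully connected ReLU networks of any depth (Bietti & Bach, 2021). For this family, $f_w(x)$ is an average over masks and need not equal an ordinary forward pass.

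**Assumptions.** In asymptotic statements, $K,n\to\infty$ with $n$ at most polynomial in $K$. For an independent copy $x'$ of $x$, we assume
$$\mathbb Ey^4\le C,\qquad \mathbb E\langle x,x'\rangle^{2q}\le C_qK^q\quad\text{for all }q\in\mathbb N. \tag{A1}$$
We also assume that, for some $\kappa>0$,
$$\mathbb E\operatorname{Var}\big(f_w(\hat x)\mid x\big)\ge\kappa\operatorname{Var}f_w(\hat x)\quad\text{for all }w. \tag{A2}$$

For example, let the tokens have mean zero and form independent blocks of size at most a constant $b$, with arbitrary dependence inside each block. The overlap bound in (A1) follows from Hoeffding's inequality. An Efron–Stein component of $f_w(\hat x)$ vanishes unless $z$ meets all its blocks. Cauchy–Schwarz over $z$ therefore gives (A2) with $\kappa=\gamma^b-o(1)$.

### 3.2 Self-Distillation

Given a teacher $w$, the student is
$$\mathrm{SD}_\lambda(w)=\arg\min_v\ D_w(v)+\lambda\|v-w_{\rm init}\|^2,\qquad D_w(v)=\frac1n\sum_{i=1}^n\big(f_v(x_i)-f_w(x_i)\big)^2 .$$
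This is the objective in the theory of Lee et al., with the penalty centered at the restart point. For $\lambda=0$, we take the minimizer closest to $w_{\rm init}$, which is the limit of gradient flow. Theorem 4(c) treats a student that also keeps the reconstruction loss.

## 4 Theoretical Analysis

Variances and $L^2$ norms below are taken over a new input, with the trained weights fixed. All proofs are in Appendix A.

The first theorem holds for any data distribution and any feature map bounded as above.

**Theorem 1.** *Assume (A2), and suppose $\operatorname{Cov}(\varphi(\hat x)\mid x)\preceq\delta I$ almost surely, with $0<\delta\le1$. With probability at least $1-\varepsilon$, every $w$ satisfies*
$$\kappa\operatorname{Var}f_w(\hat x)\le2L(w)+\frac{10\,\delta\,\|w\|^2}{n}\log\frac{8n}{\delta\varepsilon}.$$

In both feature families, approximately memorizing the targets costs $\|w\|^2=O(n)$. Ordinary norm-based bounds are vacuous at this scale. Theorem 1 remains informative because $\delta\to0$.

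**Theorem 2 (forgetting).** *Assume (A1) and (A2).*

*(a) Use interaction features with $n=o(K^m)$. With probability tending to one, $L$ has a unique minimizer $w_\infty$, and*
$$L(w_\infty)=O_P\Big(\frac n{K^m}\Big),\qquad \kappa\operatorname{Var}f_{w_\infty}(\hat x)=O_P\Big(\frac n{K^m}+\frac{\log K}K\Big).$$
*If $\|w_{\rm init}\|^2=O(n)$, both bounds hold for $w_t$, uniformly in $t>0$, after adding $n/t$ inside each $O_P$.*

*(b) Use dot-product features, with $\|w_{\rm init}\|^2=O(n)$ and $0<t\le K^A$ for a fixed $A$. Then*
$$\kappa\operatorname{Var}f_{w_t}(\hat x)=O_P\Big(\frac nt+\frac{\log K}{\sqrt K}\Big).$$

Since $\operatorname{Var}f_w(x)\le\operatorname{Var}f_w(\hat x)$, the clean representation obeys the same bounds. When $\kappa$ is bounded below, the converged interaction model predicts held-out targets no better than a constant, asymptotically. This is a property of the minimizer, so changing the optimizer or the parameterization of the same function class cannot avoid it. It holds even if the pre-trained model was perfect on clean inputs.

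The next theorem shows that such a teacher is still useful. Let $G_{ij}=\langle\varphi(x_i),\varphi(x_j)\rangle$.

**Theorem 3 (recovery).** *Let $y=f_{w^*}(x)+\xi$, with $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]\le\sigma^2$. Put $B=\|w^*-w_{\rm init}\|$. Suppose that $G+n\lambda I\succeq cI$ with probability tending to one, for a fixed $c>0$. For every possibly data-dependent teacher $w$,*
$$\|f_{\mathrm{SD}_\lambda(w)}-f_{w^*}\|_{L^2}^2=O_P(\log n)\Big(L(w)+\frac{B^2}n+\lambda B^2+\frac{\sigma^2}{n\lambda}\Big),$$
*where the last term is zero if $\sigma=0$. For interaction features under (A1), the condition on $G$ holds for all $\lambda\ge0$ when $n=o(K^{m/2})$.*

In particular, take interaction features, noiseless targets, $n=o(K^{m/2})$ and $B^2=o(n/\log n)$, with $\kappa$ bounded below. Run both stages to convergence without regularization. The teacher becomes constant, and its student converges to the target.

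We now describe all intermediate times. For uniform tokens, let $s_j=\sum_{|S|=j}\mathbb E[y\chi_S]\chi_S$. Fix $\ell\ge1$, put $c_>=\sum_{j>\ell}c_j$, and define
$$\mu_j(t)=p_j\big(1-e^{-\omega_jt/p_j}\big)e^{-(1-p_j)c_>t/n},\qquad \nu_j(t)=\mu_j(t)+1-e^{-(1-p_j)c_>t/n}.$$
Values at $t=\infty$ are limits.

**Theorem 4 (learning curves).** *Let $x$ be uniform on $\{\pm1\}^K$, $\mathbb Ey^4\le C$ and $w_{\rm init}=0$. Use interaction features with $m\ge2\ell+2$. Suppose $K^{\ell+\eta}\le n\le K^{\ell+1-\eta}$ for a fixed $\eta>0$. The following limits hold in probability.*

*(a) The teacher satisfies*
$$\sup_{t\in[0,\infty]}\operatorname{Var}\Big(f_{w_t}(x)-\sum_{j=1}^\ell\mu_j(t)s_j(x)\Big)\to0 .$$

*(b) Its student satisfies*
$$\sup_{t\in[0,\infty]}\Big\|f_{\mathrm{SD}_0(w_t)}-\sum_{j=0}^\ell\nu_j(t)s_j\Big\|_{L^2}\to0 .$$

*(c) Fix $\alpha>0$. Run gradient flow on $D_{w_\infty}+\alpha L$ from zero for a time $K^\ell\ll t\ll n$. The result $v$ satisfies*
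$$\Big\|f_v-\sum_{j=0}^\ell\frac{(1+\alpha)p_j}{\alpha+p_j}\,s_j\Big\|_{L^2}\to0 .$$

For $1\le j\le\ell$, the teacher learns degree $j$ at times of order $K^j$. It reaches at most a fraction $\rho^j$ of that component, and forgets it at times of order $n$. In contrast,
$$1-\nu_j(t)=e^{-(1-p_j)c_>t/n}\big(1-p_j+p_je^{-\omega_jt/p_j}\big)$$
decreases to zero. The student closest to $\sum_{j\le\ell}s_j$ thus comes from the fully collapsed teacher.

The case $\alpha=1$ of (c) is the objective used in the experiments of Lee et al. For each $1\le j\le\ell$, its coefficient is strictly closer to one than that of any checkpoint.

## 5 Comparison with Baselines

### 5.1 Main Result

A downstream head can undo a common rescaling. However, the teacher shrinks different degrees by different amounts, and this can destroy information.

Work under Theorem 4 with $\ell\ge2$, and put $\theta=\rho^{(\ell-1)/2}$. Split the tokens into two halves. In half $b\in\{1,2\}$, let $\pi_b$ be the product of $\ell$ tokens, and let $Z_b$ be the sum of the other tokens, scaled to variance one. Pre-train two outputs with targets $y^{(b)}=\pi_b+\theta Z_b$. The downstream label is $\pi_1\pi_2$.

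A head $h:\mathbb R^2\to[-1,1]$ on a frozen representation $F$ defines a randomized classifier with accuracy $\frac12+\frac12\mathbb E[\pi_1\pi_2h(F(x))]$. Write $\Psi(a)=\Pr(|\mathcal N(0,1)|\le a)$.

**Corollary 1.** *For every fixed $M$, the best accuracy over all teacher checkpoints $t\in[0,\infty]$ and all $M$-Lipschitz heads is at most*
$$\tfrac12+\tfrac12\Psi(\theta)^2+o_P(1).$$
*On the student $\mathrm{SD}_0(w_\infty)$, the head $\operatorname{sign}(F_1F_2)$ has limiting accuracy*
$$\tfrac12+\tfrac12\Psi(1/\theta)^2,$$
*and fixed Lipschitz heads come arbitrarily close. If the model is instead fitted directly to the $n$ downstream labels by squared-loss gradient flow from zero on clean inputs, its output tends to zero in $L^2$, uniformly in the training time.*

For $\gamma=3/4$ and $\ell=3$, the first accuracy is below 52% and the second exceeds 99.99%.

### 5.2 Further Analysis

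The following consequences concern interaction features.

**Ablations.** The Hessian of $L$ is positive definite (Lemma 2). Matching the converged teacher's predictions on masked inputs therefore has $w_\infty$ as its unique minimizer. Matching its weights does too. Both copy the collapse.

The objective $D_{w_\infty}+\alpha L$ also has $w_\infty$ as its unique minimizer. In our model, a student that retains the reconstruction loss must therefore stop early, as in Theorem 4(c).

**Multiple Rounds.** The map $\mathrm{SD}_0$ is an affine orthogonal projection. All of its effect occurs in the first round.

**Distance from Initialization.** Consider the noiseless setting following Theorem 3, with $\operatorname{Var}y$ bounded below. Inequality (2) in the appendix, applied to $w_\infty-w^*$, gives
$$\|w_\infty-w_{\rm init}\|\ge c\sqrt{n/\log n}$$
with probability tending to one. By (5), the student's distance is at most $B+O_P(\sqrt{nL(w_\infty)})=B+o_P(1)$. The actual distance therefore falls by a diverging factor.

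**Masking Ratio.** The forgetting rate of degree $j$ is asymptotically proportional to $1-(1-\gamma)^j$. This is consistent with stronger overfitting under the heavy masking used for images than under the light masking used for text.

## 6 Conclusion

In the models studied here, masking turns memorization into a loss of generalization, while leaving the training values from which a restarted student can relearn. This accounts for the failure of long further pre-training, the advantage of matching on clean inputs and the dominance of the first round.

The results assume fixed features and targets that do not depend on the mask. They do not cover transformers with learned features or a jointly trained decoder. The checkpoint lower bound also does not cover heads whose Lipschitz constant diverges with $K$.

# Appendix

## A Proofs

There are finitely many masked inputs, so we may work in a finite-dimensional feature space. Constants $c,C>0$ do not depend on $K$, $n$ or $t$.

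Write $\hat{\mathbb E}$ for the sample average and $\|\cdot\|_n$ for the empirical $L^2$ norm. Let $\Phi$ have rows $\varphi(x_i)^\top$, and put
$$\Gamma_x=\operatorname{Cov}(\varphi(\hat x)\mid x),\qquad \hat\Gamma=\hat{\mathbb E}\Gamma_x,\qquad \bar\Gamma=\mathbb E\Gamma_x,\qquad H=\Phi^\top\Phi/n+\hat\Gamma .$$
Then $0\preceq H\preceq I$, and
$$L(w)=\|f_w-y\|_n^2+w^\top\hat\Gamma w. \tag{1}$$

**Lemma 1.** *Let $A_1,\dots,A_n$ be independent copies of $A$, with $0\preceq A\preceq\delta I$, $\operatorname{tr}A\le1$ and $0<\delta\le1$. With probability at least $1-\varepsilon$,*
$$\mathbb EA\preceq2\hat{\mathbb E}A+aI,\qquad a=\frac{10\delta}n\log\frac{8n}{\delta\varepsilon}.$$

*Proof.* We use Tropp (2015, Theorem 7.7.1). Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le R$ and $\sum_i\mathbb EX_i^2\preceq V$. For $s\ge\sqrt{\|V\|}+R/3$, it states that
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_iX_i\big)\ge s\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Rs/3}\Big).$$

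Put $M=\mathbb EA+aI$, $Z_i=M^{-1/2}A_iM^{-1/2}/n$ and $X_i=\mathbb EZ_i-Z_i$. Then $0\preceq Z_i\preceq RI$ with $R=\delta/(na)\le1/10$. Also $\sum_i\mathbb EX_i^2\preceq RQ$, where $Q=n\mathbb EZ_1\preceq I$ and $\operatorname{tr}Q\le1/a$.

Raise the top eigenvalue of $Q$ to one, and let $V$ be $R$ times the result. With $s=1/2$, the failure probability is at most $4(1+1/a)e^{-3/(28R)}\le\varepsilon$. Outside this event, $\mathbb EA-\hat{\mathbb E}A\preceq M/2$, which is the claim. ∎

Take $A=\varphi(x)\varphi(x)^\top$ and $\varepsilon=1/n$. With probability tending to one,
$$\|f_h\|_{L^2}^2\le2\|f_h\|_n^2+\frac{C\log n}n\|h\|^2\quad\text{for all }h. \tag{2}$$

**Lemma 2.** *For interaction features, $\Gamma_x\preceq(C/K)I$ for every $x$. Under (A1), $H\succeq cK^{-m}I$ with probability tending to one.*

*Proof.* We use the decomposition of the Johnson scheme (Godsil & Meagher, 2016, Chapter 6). Functions on $j$-subsets of $[K]$ decompose orthogonally into levels $E_{j,i}$, for $0\le i\le\min(j,K-j)$. For $j\le r$, the inclusion map
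$$(U_{j,r}a)(z)=\sum_{S\subseteq z,\,|S|=j}a_S$$
sends $E_{j,i}$ into $E_{r,i}$. On that level, it multiplies squared Euclidean norms by $\binom{r-i}{j-i}\binom{K-j-i}{r-j}$.

For $i\le j\le m$, this factor divided by $\binom Kr$ is $\Theta(K^{j-i})$. Let $w^{(j)}$ be the degree-$j$ block of $w$, and put $a^{(j)}_S=w_S\chi_S(x)$. As a function of $z$,
$$f_w(\hat x)=\sum_j\frac{\sqrt{\omega_j}}{p_j}\,U_{j,r}a^{(j)} .$$
The $j$-th summand thus scales the level-$i$ part of $a^{(j)}$ by $\Theta(K^{-i/2})$, with the image measured in $L^2(z)$. Only levels $i\ge1$ contribute to the variance. This proves the first claim.

Let $\Pi_j$ project onto $E_{j,j}$. Level $j$ receives contributions only from degrees $j'\ge j$, so
$$\|\Pi_ja^{(j)}\|\le CK^{j/2}\big(\mathbb E_zf_w(\hat x)^2\big)^{1/2}+C\sum_{j'>j}\|w^{(j')}\|. \tag{3}$$

For $j\ge1$ and $i<j$, the eigenvalue of $U_{j-1,j}U_{j-1,j}^\top$ on $E_{j,i}$ is $(j-i)(K-j-i+1)\ge K/2$. Therefore, with $\hat\Sigma=\hat{\mathbb E}xx^\top$,
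$$\hat{\mathbb E}\|(I-\Pi_j)a^{(j)}\|^2\le\frac2K\sum_{|T|=j-1}\hat{\mathbb E}\Big(\sum_{k\notin T}w_{T\cup\{k\}}x_k\Big)^2\le\frac{2j\|\hat\Sigma\|}K\|w^{(j)}\|^2 .$$

By (A1), $\mathbb E\|\hat\Sigma\|_F^2\le K^2/n+CK$. Hence $\|\hat\Sigma\|\le K/(4m)$ with probability tending to one. On this event, $\hat{\mathbb E}\|\Pi_ja^{(j)}\|^2\ge\frac12\|w^{(j)}\|^2$ for every $w$ and $j$, the case $j=0$ being trivial. Taking empirical $L^2$ norms in (3) gives
$$\|w^{(j)}\|\le CK^{j/2}\sqrt{w^\top Hw}+C\sum_{j'>j}\|w^{(j')}\|.$$
Downward induction from $j=m$ yields $\|w\|^2\le CK^mw^\top Hw$. ∎

**Lemma 3.** *Assume (A1). Use interaction features of order $m$, or dot-product features with $c_m>0$. There is a data-dependent vector $u$ with*
$$\mathbb E\|u\|^2\le Cn,\qquad \mathbb EL(u)\le Cn/K^m .$$
*For interaction features with $n=o(K^{m/2})$, also $G\succeq(c_m/2)I$ with probability tending to one.*

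*Proof.* We first construct a vector $\psi(x')$ of bounded norm whose function equals one on every masked copy of $x'$.

For dot-product features, take $\psi(x')=c_m^{-1/2}(x'/\sqrt r)^{\otimes m}$ in the degree-$m$ tensor block. Its function is $(\langle x',\hat x\rangle/r)^m$.

For interaction features, take the degree-$m$ block of $\varphi(x')/c_m$. Its function is $e_m(x'\odot\hat x)/\binom rm$, where $e_m$ is the elementary symmetric polynomial. Every power sum of $x'\odot\hat x$ has absolute value at most $K$. Newton's identities therefore give
$$|e_m(x'\odot\hat x)|\le C\big(|\langle x',\hat x\rangle|+\sqrt K\big)^m .$$

Given $x$ and $x'$, the sum $\langle x',\hat x\rangle$ has mean $(r/K)\langle x',x\rangle$. It has sub-Gaussian fluctuations of order $\sqrt K$, by Hoeffding's inequality for sampling without replacement. For independent $x,x'$, (A1) thus gives, in both families,
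$$\mathbb Ef_{\psi(x')}(\hat x)^4\le CK^{-2m}. \tag{4}$$

Set $\bar\psi=\mathbb E[y\psi(x)]$ and
$$u=\bar\psi+\sum_i\big(y_i\psi(x_i)-\bar\psi\big).$$
Independence gives $\mathbb E\|u\|^2\le Cn$. Moreover,
$$f_u(\hat x_i)-y_i=\sum_{i'\ne i}\big(y_{i'}f_{\psi(x_{i'})}(\hat x_i)-f_{\bar\psi}(\hat x_i)\big).$$
Given $\hat x_i$, these summands are independent and centered. By (4) and Cauchy–Schwarz, each has second moment at most $CK^{-m}$. This bounds $\mathbb EL(u)$.

Finally, $G$ dominates the Gram matrix of the degree-$m$ block. That matrix has diagonal $c_m$. By (4) and Jensen's inequality, its off-diagonal part has expected squared Frobenius norm at most $Cn^2K^{-m}\to0$. ∎

### A.1 Proof of Theorem 1

Apply Lemma 1 to $A=\Gamma_x$. By (A2), $\kappa\operatorname{Var}f_w(\hat x)\le w^\top\bar\Gamma w$. By (1), $w^\top\hat\Gamma w\le L(w)$. ∎

### A.2 Proof of Theorem 2

Let $u$ be given by Lemma 3. In case (b), choose $m\ge A$ with $c_m>0$. Convexity gives $\frac d{dt}\|w_t-u\|^2\le L(u)-L(w_t)$. Since $L(w_t)$ is nonincreasing,
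$$\|w_t-u\|^2+tL(w_t)\le\|w_{\rm init}-u\|^2+tL(u).$$
If $\|w_{\rm init}\|^2=O(n)$, it follows that $\|w_t\|^2=O_P(n)$ and $L(w_t)=O_P(n/t)$, uniformly for $t\le K^m$.

**(a)** Lemma 2 gives uniqueness. Since $(w-u)^\top H(w-u)\le2L(w)+2L(u)$, it also gives
$$\|w-u\|^2\le CK^m\big(L(w)+L(u)\big)\quad\text{for all }w .$$
We have $L(w_\infty)\le L(u)$, and $L(w_t)\le L(w_{K^m})$ for $t\ge K^m$. In both cases the loss is $O_P(n/K^m)$, so the squared norm is $O_P(n)$. Now apply Theorem 1 with $\delta=C/K$ and $\varepsilon=1/n$.

**(b)** Let $z,z'$ be independent masks. The quantity $\|\Gamma_x\|_F^2$ is the second moment of the doubly centered kernel $k(|z\cap z'|/r)$. Double centering is an orthogonal projection that annihilates constants. Thus
$$\|\Gamma_x\|_F^2\le\mathbb E\big(k(|z\cap z'|/r)-k(r/K)\big)^2 .$$
On $[0,1]$, the function $k$ is convex, increasing and takes values in $[0,1]$. Every chord from $r/K$ therefore has slope at most $1/\gamma$. The variable $|z\cap z'|/r$ has mean $r/K$ and variance at most $1/(4r)$. Hence Theorem 1 applies with $\delta=C/\sqrt K$. ∎

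### A.3 Proof of Theorem 3

Put $e_i=f_w(x_i)-y_i$, so that $\|e\|_n^2\le L(w)$ by (1). With $J_\lambda=\Phi^\top(G+n\lambda I)^{-1}$,
$$\mathrm{SD}_\lambda(w)-w^*=(I-J_\lambda\Phi)(w_{\rm init}-w^*)+J_\lambda e+J_\lambda\xi. \tag{5}$$
By (2), it suffices to bound $N(h)^2=\|f_h\|_n^2+\|h\|^2/n$ for each term. Let $g_1,\dots,g_n$ be the eigenvalues of $G$, whose sum is at most $n$.

The first term has norm at most $B$. Its squared empirical norm is at most
$$\frac{B^2}n\max_i\frac{g_i(n\lambda)^2}{(g_i+n\lambda)^2}\le\frac{\lambda B^2}4 .$$
The second term satisfies
$$N(J_\lambda e)^2\le\max_i\frac{g_i^2+g_i}{(g_i+n\lambda)^2}\,\|e\|_n^2\le(1+1/c)\|e\|_n^2. \tag{6}$$
For $\lambda>0$, the third term satisfies
$$\mathbb E\big[N(J_\lambda\xi)^2\mid x_1,\dots,x_n\big]\le\frac{\sigma^2}n\sum_i\frac{g_i^2+g_i}{(g_i+n\lambda)^2}\le\frac{\sigma^2}n\sum_i\frac{g_i+1}{4n\lambda}\le\frac{\sigma^2}{2n\lambda}.$$
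Markov's inequality completes the bound. The assertion about $G$ is in Lemma 3. ∎

### A.4 Proof of Theorem 4

Put $t_*=n\log^2K$, and note that $\eta\le1/2$. The flow is linear in the target, so we treat one component at a time.

**Lemma 4.** *Work under Theorem 4. Let $Y$ be a target with $\mathbb EY^2\le C$. Fix $\beta\in[0,1]$, and let $w_t$ follow $\dot w=-\frac12\nabla L_\beta$ from zero, where*
$$L_\beta(w)=\|f_w-Y\|_n^2+\beta w^\top\hat\Gamma w .$$

*(i) If $Y$ is a homogeneous multilinear polynomial of degree $j\le\ell$, put $P=(1+\beta(1/p_j-1))^{-1}$ and*
$$\bar a=P(1-e^{-\omega_jt/P})e^{-(1-P)c_>t/n},\qquad \bar b=1-e^{-(1-P)c_>t/n}.$$

*(ii) If $Y$ is orthogonal to all polynomials of degree at most $\ell$, put $\bar a=0$ and $\bar b=1-e^{-c_>t/n}$.*

*In either case, uniformly for $t\le t_*$,*
$$\|f_{w_t}-\bar aY\|_{L^2}+\|f_{w_t}-(\bar a+\bar b)Y\|_n=O_P(K^{-\eta/3}).$$

*Proof.* **Step 1: spikes.** Split $\varphi=\varphi_\le+\varphi_>$ at degree $\ell$, and set $u=c_>^{-1}\sum_iY_i\varphi_>(x_i)$. For a new masked input, orthogonality of the characters gives
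$$\mathbb Ef_u(\hat x)^2\le C\sum_{\ell<|S|\le m}\omega_{|S|}^2\big(n\mathbb EY^2+n^2\mathbb E[Y\chi_S]^2\big)=O(K^{-\eta}).$$
Here we used $\omega_{|S|}=O(K^{-\ell-1})$, $\sum_{|S|>\ell}\omega_{|S|}=c_>$ and Bessel's inequality.

For every mask, $\langle\varphi_>(x_i),\varphi(\hat x_i)\rangle=c_>$. Thus $f_u(\hat x_i)-Y_i$ is the same sum with its $i$-th term omitted, and it obeys the same bound. With $e_i=f_u(x_i)-Y_i$, we obtain
$$\|f_u\|_{L^2}^2+\|e\|_n^2+u^\top\hat\Gamma u=O_P(K^{-\eta}). \tag{7}$$

**Step 2: an approximate trajectory.** In case (i), let $v$ be the degree-$j$ weight vector with $f_v=Y$. Then
$$\mathbb E[Y\varphi_\le(x)]=\omega_jv,\qquad \bar\Gamma v=\omega_j(1/p_j-1)v,\qquad v^\top\bar\Gamma v\le C .$$
Starting from $a=b=0$, solve
$$\dot a=-\omega_j(a/P+b-1),\qquad \dot b=-\frac{c_>}n(a+b-1). \tag{8}$$
In case (ii), take $v=0$ and $a\equiv0$, and keep the equation for $b$. In both cases the triangle $a,b\ge0$, $a+b\le1$ is invariant.

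Put $\tilde w=av+bu$. Direct substitution shows that the defect $R_t=\dot{\tilde w}+\frac12\nabla L_\beta(\tilde w)$ equals
$$(a+b-1)(\hat{\mathbb E}-\mathbb E)[Y\varphi_\le]+\beta a(\hat\Gamma-\bar\Gamma)v+b\big(\hat{\mathbb E}[e\varphi]+\beta\hat\Gamma u\big).$$

Let $H_\beta=\Phi^\top\Phi/n+\beta\hat\Gamma$, $M=H_\beta+I/n$ and $\|h\|_M^2=h^\top Mh$. We pair the three vectors in $R_t$ with an arbitrary $h$.

- The first pairing is at most $\|f_h\|_{L^2}\big(\sum_{|S|\le\ell}((\hat{\mathbb E}-\mathbb E)[Y\chi_S])^2\big)^{1/2}$. The sum has expectation $O(K^\ell/n)$. By (2), the pairing is $O_P(K^{-\eta/2}\sqrt{\log K})\|h\|_M$.
- By Lemma 2, $\mathbb E\|(\hat\Gamma-\bar\Gamma)v\|^2\le\mathbb E\|\Gamma_xv\|^2/n\le Cv^\top\bar\Gamma v/(nK)$. The second pairing is therefore $O_P(K^{-1/2})\|h\|_M$.
- By Cauchy–Schwarz and (7), the third pairing is $O_P(K^{-\eta/2})\|h\|_M$.

The three vectors do not depend on $t$, and their coefficients are bounded by one. Hence
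$$\zeta:=\sup_t\|M^{-1/2}R_t\|=O_P\big(K^{-\eta/2}\sqrt{\log K}\big).$$

**Step 3: error propagation.** The difference $\Delta=w-\tilde w$ solves $\dot\Delta=-H_\beta\Delta-R_t$ with $\Delta_0=0$. Since $\|H_\beta e^{-sH_\beta}\|\le\min(1,1/s)$, for $t\le t_*$ we have
$$\|\Delta_t\|_M\le\zeta\int_0^t\|Me^{-sH_\beta}\|\,ds\le C\zeta\log^2K. \tag{9}$$
Together with (2) and (7), this proves the lemma with $a,b$ in place of $\bar a,\bar b$.

**Step 4: the scalar system.** Case (ii) is exact. In case (i), put $d=a-P(1-b)$. By (8),
$$\dot d=-\frac{\omega_j}Pd+P\dot b,\qquad \frac d{dt}(1-b)=\frac{c_>}n\big(d-(1-P)(1-b)\big).$$
Since $|\dot b|\le c_>/n$ and $n\omega_j\ge cK^\eta$, the first equation gives $d=-Pe^{-\omega_jt/P}+O(K^{-\eta})$. The second then gives $b=\bar b+O(K^{-\eta}\log^2K)$ for $t\le t_*$. Consequently,
$$a=P\big(e^{-(1-P)c_>t/n}-e^{-\omega_jt/P}\big)+O(K^{-\eta}\log^2K).$$
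The main term differs from $\bar a$ by at most $(c_>t/n)e^{-\omega_jt/P}=O(K^{-\eta})$. ∎

We now prove the theorem. Write $y=\sum_{j\le\ell}s_j+\xi$, where $\xi$ is of type (ii).

**(a)** For $t\le t_*$, apply Lemma 4 with $\beta=1$, so that $P=p_j$. For $t\ge t_*$, Theorem 2(a) applies with $\kappa=\gamma-o(1)$. It gives $\operatorname{Var}f_{w_t}=o_P(1)$ uniformly. On the same range, $\mu_j(t)=o(1)$ for $j\ge1$.

**(b)** Let $\mathcal Ie=f_{J_0e}$ be the minimum-norm interpolant of the values $e$. Since $n=o(K^{m/2})$, Lemma 3, (2) and (6) give, with probability tending to one,
$$\|\mathcal Ie\|_{L^2}^2\le C\log K\,\|e\|_n^2\quad\text{for all }e. \tag{10}$$

The weight vector of $s_j$ has squared norm $O(K^\ell)$. The function $\mathcal Is_j-s_j$ vanishes on the sample, and its weight vector has no larger norm. By (2), $\|\mathcal Is_j-s_j\|_{L^2}=o_P(1)$.

Next, run the flow with $\beta=0$ and target $\xi$. Its function at time $t$ is $\mathcal I(\xi-e^{-tG/n}\xi)$. Lemma 4 shows that this is $o_P(1)$ in $L^2$ for $t\le t_*$. For $t\ge t_*$, (10) and $G\succeq cI$ show that it is within $o_P(1)$ of $\mathcal I\xi$. Using both facts at $t_*$, we conclude that
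$$\sup_{t\in[0,\infty]}\|\mathcal I(\xi-e^{-tG/n}\xi)\|_{L^2}=o_P(1). \tag{11}$$
In particular, $\|\mathcal I\xi\|_{L^2}=o_P(1)$.

For $t\le t_*$, Lemma 4 shows that the teacher's clean training values equal
$$\sum_{j\le\ell}\nu_j(t)s_j+(1-e^{-c_>t/n})\xi$$
up to $O_P(K^{-\eta/3})$ in empirical norm. Apply $\mathcal I$ and use (10).

For $t\ge t_*$, Theorem 2(a) and (1) give $\|f_{w_t}-y\|_n^2=O_P(\log^{-2}K)$, while $\nu_j(t)=1-o(1)$. Again (10) proves the claim.

**(c)** Put $e_i=f_{w_\infty}(x_i)-y_i$. Up to a constant, $D_{w_\infty}+\alpha L$ equals $(1+\alpha)L_\beta$, with $\beta=\alpha/(1+\alpha)$ and targets $y+e/(1+\alpha)$.

The part of the flow driven by $e$ obeys (9) with $\tilde w=0$ and $\zeta\le\|e\|_n=O_P(\sqrt{n/K^m})$. It is therefore negligible by (2). For the part driven by $y$, Lemma 4 and $K^\ell\ll t\ll n$ give the degree-$j$ coefficient
$$P+o(1)=\frac{(1+\alpha)p_j}{\alpha+p_j}+o(1).\qquad∎$$

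### A.5 Proof of Corollary 1

By Theorem 4(a), the teacher's $b$-th output is $\mu_\ell(t)\pi_b+\theta\mu_1(t)Z_b$, up to a constant and a uniformly vanishing $L^2$ error. The constant can be absorbed into the head.

The variables $\pi_1,\pi_2,Z_1,Z_2$ are independent. By the central limit theorem in Wasserstein distance, replacing $Z_1,Z_2$ by standard Gaussians changes the accuracy by $o(1)$. This holds uniformly over $t$ and over $M$-Lipschitz heads.

If $\mu_1(t)=0$, then $\mu_\ell(t)=0$ and the resulting accuracy is $1/2$. Otherwise, let $q_\pm$ be the densities of $\mathcal N(\pm\mu_\ell,\theta^2\mu_1^2)$. Any head bounded by one has correlation with $\pi_1\pi_2$ at most
$$\frac14\iint|q_+(u)-q_-(u)|\,|q_+(v)-q_-(v)|\,du\,dv=\Psi\Big(\frac{\mu_\ell}{\theta\mu_1}\Big)^2 .$$
For large $K$, we have $\omega_\ell/p_\ell\le\omega_1/p_1$ and $p_\ell\le p_1$. Hence $\mu_\ell/\mu_1\le p_\ell/p_1\le\rho^{\ell-1}=\theta^2$. This proves the checkpoint bound.

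By Theorem 4(b), the student's outputs approach $\pi_b+\theta Z_b$ in $L^2$. Their limiting laws have no atom at zero, and
$$\mathbb E[\pi_b\operatorname{sign}(\pi_b+\theta Z_b)]\to\Psi(1/\theta).$$
Independence of the two halves gives the stated accuracy. Replacing each sign by a sufficiently steep clipped linear function gives the Lipschitz heads.

Finally, $\pi_1\pi_2$ is a character of degree $2\ell>\ell$, so it is a target of type (ii). The claim about direct fitting follows from (11). ∎
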